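# How Many Demonstrations Does Chain-of-Thought Need: An Average-Case Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markovian model of Chain-of-Thought (CoT) due to Wang, Dong and Lei, a learner sees $n$ trajectories of a $T$-step chain and must name the most likely final state. Their CoT guarantees assume that the most likely transitions lead to this state. We ask what happens on a typical task, with random doubly stochastic kernels and no such promise. For a fixed number $k\ge3$ of states, and skills used in consecutive blocks of lengths $T_1,\dots,T_m$, we prove that the optimal error for large $T$ is
$$\Theta\Big(\min\Big\{1,\ \sum_a\sqrt{T_a/n}\Big\}\Big).$$
Aligned tasks therefore need $\Theta(T)$ demonstrations and misaligned tasks need $\Theta(T^2)$, while direct inference needs $e^{\Omega(T)}$. The lower bound holds even if every step is 99% reliable and every most likely transition is revealed. The arrangement of skills also matters: a sequence of $m$ distinct skills costs $\Theta(m^2)$ demonstrations, but the same sequence performed twice costs $O(1)$.

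## 1 Introduction

CoT demonstrations show the intermediate states of a computation along with its result. Wang, Dong and Lei (2026) measure the value of these states by treating each step as a Markov kernel. Their learner finds the most frequent transition out of each state and composes these choices. Its sample bound scales as $1/T$ when all steps share a kernel (*aligned*) and as $\log T$ when the kernels differ (*misaligned*).

Both bounds rest on *local-global consistency*: the composed choices must give the most likely final state. This promise reduces the task to learning finitely many labels. Without it, the answer depends on the numerical values of all transition probabilities, through a product whose margin is typically exponentially small. This raises two questions.

> *How many demonstrations does a randomly drawn task require?*
> *Does alignment still help when consistency is not promised?*

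For a fixed number of states and a small constant error, the answers are in the last two rows below.

| | Aligned | Misaligned |
|---|---|---|
| CoT, consistency promised (Wang et al.) | $\lceil O(1/T)\rceil$ | $O(\log T)$ |
| CoT, typical task | $\Theta(T)$ | $\Theta(T^2)$ |
| Direct inference, typical task | $e^{\Omega(T)}$ | $e^{\Omega(T)}$ |

We make three contributions.

1. **A guarantee without margins or consistency.** A plug-in rule reaches error $\delta$ from $O((\sum_a\sqrt{T_a})^2/\delta^2)$ demonstrations, where skill $a$ is used $T_a$ times in any order.
2. **A matching lower bound.** For skills used in blocks, no rule improves on this by more than a constant factor. Alignment is thus worth a factor of order exactly $T$.
3. **An effect of order.** The schedules $1,1,2,2,\dots,m,m$ and $1,\dots,m,1,\dots,m$ use each skill twice. The first needs $\Theta(m^2)$ demonstrations and the second needs $O(1)$.

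## 2 Related Works

**Sample complexity of CoT.** The closest work is Wang et al. (2026), whose model and target we keep. For deterministic generators, the framework of Joshi et al. (2025) has led to CoT bounds independent of the horizon (Hanneke et al., 2026; Li, 2026). For stochastic generators, Foster et al. (2024) control the trajectory law in Hellinger distance, and Doron-Arad et al. (2026) control the final law in KL divergence. In our setting the final law is exponentially close to uniform, so such guarantees identify its mode only at exponentially fine accuracy. We show that the true cost is polynomial, and that it grows with the horizon even for one three-state kernel.

**Plug-in rules and algebraic boundaries.** Bounding plug-in error by the mass near a decision boundary is standard (Audibert and Tsybakov, 2007). So is bounding that mass through the degree of the boundary (Kane, 2011; Basu and Lerario, 2021). Lezeau and Lotz (2026) apply such tube bounds to classifiers. Our upper bound applies these ideas one skill at a time.

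**Products of random matrices.** We use projective contraction in the form introduced by Le Page (1982). Non-stationary products are treated by Gorodetski and Kleptsyn (2022), Atnip et al. (2023) and Bednarski et al. (2025). Our device of waiting for a favorable block and attaching it through fresh random factors is close to that of Atnip et al. We need estimates uniform over arbitrary *powers* of random matrices, and we prove them here.

Gorodetski and Kleptsyn (2018) show that the image of a vector under a long $SL(2,\mathbb R)$ product makes abrupt half-turns as one monotone parameter varies. The same mechanism drives our lower bound. Our two moment estimates are analogous to those of Wegner (1981) and Minami (1996), and the statistical reduction is a variant of Assouad's method.

## 3 Markovian Modeling

The state space is $[k]$ with $k\ge3$. A task has $m$ unknown kernels $P_1,\dots,P_m$, called *skills*, and a known *schedule* $w\in[m]^T$. Step $t$ uses $P_{w_t}$, and skill $a$ is used $T_a\ge1$ times. For a fixed query state $i$, the answer is
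$$Y=\arg\max_j Q_{ij},\qquad Q=P_{w_1}\cdots P_{w_T}.$$
Ties always go to the smallest index.

A *block schedule* uses skill 1 for $T_1$ steps, then skill 2 for $T_2$ steps, and so on. The aligned case is $m=1$ and the misaligned case is $m=T$. The *greedy map* of a kernel sends each state to its most likely successor.

There are $n\ge1$ independent context trajectories, each with a uniform initial state. CoT reveals $(x_0,\dots,x_T)$, and direct inference reveals $(x_0,x_T)$.

The skills are drawn independently from a law $\nu$ on doubly stochastic matrices. Every intermediate state is then uniform, so poor coverage plays no part. The restriction also avoids a degeneracy: if a repeated ergodic kernel has a unique most likely stationary state, that state eventually answers every query. We exclude $k=2$ because consistency then holds almost surely.

Let $R_{\rm CoT}(w,n)$ and $R_{\rm dir}(w,n)$ be the smallest possible values of $\Pr(\hat Y\ne Y)$, with probability taken over both skills and samples. Let $R_0(w)$ be the smallest error without samples. Write $J$ for the matrix with all entries $1/k$.

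## 4 Theoretical Analysis

**Assumption 4.1 (Bounded density).** The law $\nu$ has density $\phi\le\Lambda$ with respect to the uniform law on doubly stochastic matrices.

**Assumption 4.2 (Local richness).** For some $\lambda\in(0,1)$, we have $\phi\ge1/\Lambda$ on a neighborhood of $\lambda I_k+(1-\lambda)J$.

The main example is $\nu_\Delta$, the uniform law on doubly stochastic kernels in which the largest entry of each row exceeds the others by at least $\Delta$. It satisfies both assumptions for every $\Delta\in[0,1)$. Throughout, positive constants $c,C,T_0$ depend only on $k$ and $\nu$ unless stated otherwise.

### 4.1 Direct Inference

**Theorem 4.1 (Direct inference).** Under Assumption 4.1, every schedule satisfies
$$R_{\rm dir}(w,n)\ge R_0(w)-\frac{5\Lambda k^2\log(knT)}{T}.$$

Thus $e^{o(T)}$ direct samples give a vanishing advantage over having none. This simple fact is the baseline for CoT.

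### 4.2 Chain of Thought

We use the following *count-and-multiply* rule, which does not depend on $\nu$.

1. For each skill $a$ and each state, take the first $N_a=\lceil nT_a/(2k)\rceil$ transitions out of that state under that skill, reading the trajectories one after another. If there are too few, answer arbitrarily.
2. Form the empirical kernels $\tilde P_a$ and center them: $\hat A_a=(I_k-J)\tilde P_a(I_k-J)$.
3. Output the argmax of row $i$ of $\hat A_{w_1}\cdots\hat A_{w_T}$.

**Theorem 4.2 (Upper bound).** Under Assumption 4.1, for every schedule, this rule has error at most
$$200\,\Lambda k^8\sum_{a=1}^m\sqrt{T_a/n}.$$

**Theorem 4.3 (Lower bound).** Under Assumptions 4.1 and 4.2, every block schedule with $T\ge T_0$ satisfies, for all $n$,
$$R_{\rm CoT}(w,n)\ge c\min\Big\{1,\ \sum_{a=1}^m\sqrt{T_a/n}\Big\}.$$
This remains true for rules that are given the greedy maps of all skills.

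**Corollary 4.4.** In the setting of Theorem 4.3, for $\delta\le c/2$, the number of CoT demonstrations needed for error $\delta$ is
$$\Theta\Big(\delta^{-2}\Big(\sum_a\sqrt{T_a}\Big)^2\Big).$$
Direct inference needs $e^{\Omega(T)}$ samples, and local-global consistency fails with probability at least $c$.

*Proof.* The first claim combines Theorems 4.2 and 4.3. Taking $n=1$ in Theorem 4.3 gives $R_0\ge c$, so Theorem 4.1 gives the second. For the third, apply Theorem 4.3 with $n=1$ to the rule that composes the greedy maps. ∎

The cost is $T/\delta^2$ times the effective number of skills $(\sum_a\sqrt{T_a/T})^2$. Small local margins are not its cause, since the corollary applies to $\nu_{0.99}$.

**Repeated schedules.** The restriction to block schedules cannot be dropped. Write $ww$ for $w$ followed by itself.

**Theorem 4.5 (Performing a task twice).** Under Assumptions 4.1 and 4.2, for every block schedule $w$ with block lengths $T_a$ and every integer $L\ge1$,
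$$R_{\rm CoT}(ww,n)\le Ce^{-cL}+C\sum_{a\le L\ \text{or}\ a>m-L}\sqrt{T_a/n}.$$
For $w=(1,\dots,m)$, this gives $R_{\rm CoT}(ww,n)\le C\log(2n)/\sqrt n$, uniformly in $m$.

The doubled task is not trivial. Under $\nu_\Delta$, direct inference still needs $e^{\Omega(m)}$ samples for it (Remark B.2).

## 5 Proof Sketch

Skill $a$ can be estimated to accuracy about $1/\sqrt{nT_a}$. As a function of that skill, the answer changes only across hypersurfaces of degree at most $T_a$. A random kernel lies within estimation error of one with probability $O(\sqrt{T_a/n})$. Summing over skills gives Theorem 4.2.

One might expect independent estimation errors to partly cancel, giving error $\sqrt{T/n}$ for every schedule. They do not cancel because a long centered product is nearly of rank one. It forgets small changes in an incoming vector, except when they reverse the sign of its leading component. Such a reversal survives to the end. Each block causes one with probability of order $\sqrt{T_a/n}$, and these probabilities add.

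To prove this, we couple each skill with a nearby alternative that produces the same data. We count the blocks whose replacement changes the answer and bound the first two moments of this count. The main difficulty is to make every estimate uniform in the block lengths.

For Theorem 4.5, the centered product is close to $t\,y^\top y'$. The lines through $y$ and $y'$ are determined by the first and last few skills. The expensive information is the sign of $t$, and squaring the product removes it.

Complete proofs are in the appendices.

## 6 Conclusion and Discussions

On typical tasks, CoT reduces an exponential sample requirement to a polynomial one without any consistency promise. The factor $T$ that Wang et al. attribute to alignment survives, as the gap between $T$ and $T^2$.

**Scope.** The results are information-theoretic and concern the exact mode of a nearly uniform final law. We make no empirical claim about language models. The dependence on $k$ and $\nu$ is not optimized.

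**Future directions.** Theorem 4.5 shows that multiplicities alone do not determine the cost of a schedule, and a formula for all schedules remains open. Commuting families, such as noisy modular additions, violate Assumption 4.1 and may have different exponents.

## References

- J. Atnip, G. Froyland, C. González-Tokman, A. Quas (2023). Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181.
- J.-Y. Audibert, A. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- S. Basu, A. Lerario (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.
- S. Bednarski, J. DeWitt, A. Quas (2025). Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058.
- Yu. Brudnyi, M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
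- I. Doron-Arad, I. Mehalel, E. Mossel (2026). Stochastic autoregressive learning. arXiv:2608.07224.
- D. Foster, A. Block, D. Misra (2024). Is behavior cloning all you need? *NeurIPS*.
- A. Gorodetski, V. Kleptsyn (2018). Parametric Furstenberg theorem on random products of $SL(2,\mathbb R)$ matrices. arXiv:1809.00416.
- A. Gorodetski, V. Kleptsyn (2022). Non-stationary version of Furstenberg theorem on random matrix products. arXiv:2210.03805.
- S. Hanneke, I. Mehalel, S. Moran (2026). Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.
- N. Joshi et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- D. Kane (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20.
- É. Le Page (1982). Théorèmes limites pour les produits de matrices aléatoires. *Lecture Notes in Math.* 928.
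- P. Lezeau, M. Lotz (2026). Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.
- Z. Li (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
- N. Minami (1996). Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.* 177.
- Z. Wang, Y. Dong, Q. Lei (2026). When does chain-of-thought help: a Markovian perspective. arXiv:2603.00306.
- F. Wegner (1981). Bounds on the density of states in disordered systems. *Z. Phys. B* 44.

## A Preliminaries and Core Lemmas

**Notation.** Let $V\subset\mathbb R^k$ be the space of vectors with coordinate sum zero, of dimension $d=k-1$. The letters $x,y$ denote rows in $V$, and $z$ denotes a column in $V$. Matrices with zero row and column sums are identified with operators on $V$. They form a space of dimension $D=d^2$, with identity $I=I_k-J$.

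We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The ratio of the top two singular values is
$$\kappa(M)=\sigma_2(M)/\sigma_1(M)=\|\wedge^2M\|/\|M\|^2.$$

Put $A_a=P_a-J$, and regard $\nu$ as its law. Then $Q=J+A_{w_1}\cdots A_{w_T}$, so
$$Y=g(vA_{w_1}\cdots A_{w_T}),$$
where $g$ is the argmax and $v$ is the unit vector along $e_i-\mathbf 1/k$. The value $g(x)$ is determined by the signs of the differences $x_j-x_l$.

The convex body $K$ of centered doubly stochastic matrices contains the ball $\{|A|\le1/k\}$ and lies in $\{\|A\|\le1\}$. Comparing $K$ with $(1-u)K$ gives
$$\Pr(1-\|A\|<u)\le\Lambda Du.\tag{1}$$

Under Assumption 4.2, fix a ball $\mathcal G=\{|A-\lambda I|\le r_0\}$ on which $\phi\ge1/\Lambda$, the entries of $J+A$ are bounded away from zero, and the greedy map is the identity.

A *random power* is $A^p$ with $A\sim\nu$ and a fixed $p\ge1$. It is almost surely invertible on $V$. A *random product of length $L$* is a product of $L$ independent random powers. Constants never depend on the exponents.

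**Two cited inequalities.** Let $f\ne0$ be a polynomial of degree at most $p$ on $\mathbb R^D$, with zero set $Z_f$.

- **(BG)** (Brudnyi and Ganzburg, 1973.) On any convex body, the set where $|f|\le\eta\sup|f|$ has relative volume at most $4D\eta^{1/p}$.
- **(BL)** (Basu and Lerario, 2021, Theorem 1.1.) In any ball of radius $\sigma$, the points within distance $r$ of $Z_f$ have relative volume at most $16eDpr/\sigma$. Their statement requires $r\le\sigma/((4p+1)(D-1))$, but otherwise this bound exceeds 1.

**Lemma A.1 (Anti-concentration).** There is $\beta>0$ such that the following hold for every random power $X$ and every $\eta>0$.

(i) For a fixed unit $x$ and a fixed nonzero operator or column $N$,
$$\Pr(|xXN|\le\eta\|XN\|)\le C\eta^\beta.$$
Hence $\mathbb E(\|XN\|/|xXN|)^{\beta/2}\le C$. The transposed statement also holds.

(ii) For independent nonempty random products $F,G$ and fixed $W\ne0$,
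$$\Pr(\|FWG\|<\eta^2\|F\|\|W\|\|G\|)\le C\eta^\beta.$$
This holds conditionally on all factors except the last of $F$ and the first of $G$.

(iii) For fixed unit $x,x',z$ with $xz\ne0$,
$$\Pr(\operatorname{sgn}xXz\ne\operatorname{sgn}x'Xz)\le C|x-x'|/|xz|.$$

*Proof.* We use only that $\nu$ is bounded by a multiple of Lebesgue measure on $\{\|A\|\le1\}$. This property is preserved by transposition. Write $X=A^p$.

(i) In a fixed orthonormal basis, some column of $XN$ has norm at least $\|XN\|/\sqrt d$. A union bound therefore reduces to the case where $N=z$ is a unit column. If $p<d$, apply (BG) to $xA^pz$, which equals 1 at a suitable rotation. Assume now that $p\ge d$.

Every nonzero univariate polynomial $f$ of degree at most $q$ satisfies
$$\int_{-1}^1|f'/f|^{1/2}\le C\sqrt q.\tag{2}$$
This is Kolmogorov's classical argument. Let $H(\zeta)=\sum \mathrm i/(\zeta-r)$, summed over the roots $r$ with $\operatorname{Im}r\le0$. On the upper half-plane $\operatorname{Re}H\ge0$, so $\operatorname{Re}\sqrt H$ is harmonic and at least $|H|^{1/2}/\sqrt2$. The Poisson integral at $\mathrm i$ of its boundary values is at most $|H(\mathrm i)|^{1/2}\le\sqrt q$. Conjugation handles the remaining roots, proving (2).

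Apply (2) to $f(s)=x(A+sI)^qz$, whose derivative is $q\,x(A+sI)^{q-1}z$, and integrate over $\|A\|\le2$. By Fubini's theorem,
$$\mathbb E\,\big|xA^{q-1}z\,/\,xA^qz\big|^{1/2}\le C$$
uniformly in $q$. Let $\tau\le1$, and apply Markov's inequality for $q=p-d+2,\dots,p$. Outside an event of probability $C\sqrt\tau$,
$$|xA^pz|\ge\tau^{d-1}\max_{0\le j<d}|xA^jz'|,\qquad z'=A^{p-d+1}z.$$

Let $U$ be the $d\times d$ matrix with rows $x,xA,\dots,xA^{d-1}$ in an orthonormal basis. Its determinant is a polynomial in $A$ of degree at most $d^2$. It has modulus 1 when $A$ cyclically permutes an orthonormal basis containing $x$. By (BG), $|\det U|\ge\tau$ outside probability $C\tau^{1/d^2}$.

Since $\|U\|\le\sqrt d$, we then have $|Uz'|\ge c\tau|z'|\ge c\tau|A^pz|$. Thus $|xA^pz|\ge c\tau^d|A^pz|$ outside probability $C\tau^{1/d^2}$. Take $\beta=d^{-3}$.

(ii) If $x$ is a top right singular vector of $W$, then $\|WG\|\ge\|W\||xG|$. If $z$ is a top left singular vector of $WG$, then $\|FWG\|\ge|Fz|\|WG\|$. Apply (i) to the first factor of $G$, and then its transpose to the last factor of $F$.

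(iii) We may assume $|x-x'|\le|xz|/100$. The vector $x''=(xz/x'z)\,x'$ is a positive multiple of $x'$, and
$$h:=|x''-x|\le3|x-x'|/|xz|.$$
If $h=0$ there is nothing to prove. Otherwise write $x''=x+h\xi$, where $|\xi|=1$ and $\xi z=0$. Up to a null set, a sign change requires
$$\theta(A):=-\frac{xA^pz}{\xi A^pz}\in[0,h].$$

For $s\in[0,1/2]$, let $S=I+s\,x^\top\xi$ and $B=S^{-1}AS$. The map $A\mapsto B$ preserves volume, and $\|B\|\le3\|A\|$. We have $Sz=z$, $xS=x+s\xi$ and $\xi S=(1+s\langle\xi,x\rangle)\xi$. Therefore
$$\theta(B)=s+(1+s\langle\xi,x\rangle)\,\theta(A),$$
and so
$$\operatorname{vol}\{\|A\|\le1:\theta(A)\in[0,h]\}\le\operatorname{vol}\{\|B\|\le3:\theta(B)\in[s,s+2h]\}.$$
The average of the right side over $s\in[0,1/2]$ is at most $Ch$. ∎

**Lemma A.2 (Steering).** For each $\varepsilon>0$ there are $\ell$ and $c_\varepsilon>0$ such that every random product $W$ of length $\ell$ satisfies, for all unit $x,y$,
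$$\Pr(\kappa(W)\le\varepsilon)\ge c_\varepsilon,\qquad\Pr(\angle(xW,y)\le\varepsilon)\ge c_\varepsilon.$$

*Proof.* Assume $\varepsilon\le\pi/15$. Put $\lambda_1=\lambda+r_0/2$ and $B_y=\lambda I+(r_0/2)y^\top y$.

Consider the cone $\angle(x,y)\le2\pi/5$. On it, a matrix within $\eta$ of $B_y$ multiplies $\langle x,y\rangle$ by at least $\lambda_1-C\eta$. It also sends $t=\tan\angle(x,y)$ to at most $(\lambda/\lambda_1)t+C\eta$. For small $\eta$ the cone is therefore invariant. For $x$ in the cone, any product $W$ of $q$ such matrices satisfies
$$\tan\angle(xW,y)\le C(\lambda/\lambda_1)^q+C\eta,\qquad
\kappa(W)\le\Big(\frac{\lambda\lambda_1+C\eta}{(\lambda_1-C\eta)^2}\Big)^q.$$
Choose $\eta$ and $\ell'$ so that both bounds are at most $\varepsilon$ for all $q\ge\ell'$. Set $\ell=3\ell'$.

A draw from $\nu$ lies within $\eta$ of $B_y$ with probability bounded below uniformly in $y$. This proves the first claim. For the second, cut a geodesic from $x$ to $y$ into three arcs of length at most $\pi/3$. Use $\ell'$ random powers to steer toward each successive endpoint, which is possible because $\pi/3+\varepsilon\le2\pi/5$. ∎

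**Lemma A.3 (Contraction).** Let $\alpha=\beta/6$. There is $\rho\in(0,1)$ such that every random product $M$ of length $L\ge0$ satisfies, for all unit $x,x'$,
$$\mathbb E\sin^\alpha\angle(xM,x'M)\le C\rho^L\sin^\alpha\angle(x,x'),\qquad\mathbb E\,\kappa(M)^\alpha\le C\rho^L.$$

*Proof.* We first show that $\kappa(M)\to0$ in probability as $L\to\infty$, uniformly in the exponents. Fix $\varepsilon$ and take $\ell$ from Lemma A.2. Choose $\lfloor(L-1)/(\ell+1)\rfloor$ disjoint windows of $\ell$ factors, each bordered on both sides by factors outside all windows.

Condition on the windows. If one of them, $W$, has $\kappa(W)\le\varepsilon$, take the first such and write $M=FWG$. Then
$$\kappa(M)\le\kappa(W)\big(\|F\|\|W\|\|G\|/\|M\|\big)^2.$$
Lemma A.1(ii) gives
$$\Pr(\kappa(M)>\varepsilon\eta^{-4})\le(1-c_\varepsilon)^{\lfloor(L-1)/(\ell+1)\rfloor}+C\eta^\beta.$$
Choosing $\eta$, then $\varepsilon$, then $L$ proves the convergence.

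Next,
$$\sin\angle(xM,x'M)\le\kappa(M)\frac{\|M\|}{|xM|}\frac{\|M\|}{|x'M|}\,\sin\angle(x,x').$$
For $L\ge1$, Hölder's inequality and Lemma A.1(i) bound the $\alpha$-th moment of the multiplier by $C(\mathbb E\kappa(M)^{3\alpha})^{1/3}$. This is always at most $C$, and it is at most $1/2$ at some fixed length $L_0$. Conditioning on successive groups of $L_0$ factors proves the first inequality.

The second follows from the first, because for an orthonormal basis $(y_j)$,
$$\kappa(M)\le\sum_{j<l}\sin\angle(y_jM,y_lM).\qquad∎$$

## B Proofs of the Main Theorems

We generate the data from *tables*. The table $S_a$ contains $nT_a$ independent draws from each row of $P_a$. Each transition uses the next unused draw from the appropriate row. The pairs $(A_a,S_a)$ are independent, and the trajectories are functions of the tables and the independent initial states.

### B.1 Proof of Theorem 4.1 (Direct inference)

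Put $u=2\log(knT)/T$. The claim is trivial if $u>1$. By (1) and Markov's inequality, outside probability $2\Lambda Du$, at least half of the steps satisfy $\|A_{w_t}\|\le1-u$. In that case
$$\|Q-J\|\le e^{-uT/2}=\frac1{knT}.$$
One direct sample is within total variation $\frac{\sqrt k}{2}\|Q-J\|$ of the uniform law on $[k]^2$. Replacing all samples by independent uniform pairs therefore changes the error of any rule by at most
$$2\Lambda Du+1/T\le5\Lambda k^2\log(knT)/T.$$
After the replacement, the error is at least $R_0(w)$. ∎

### B.2 Proof of Theorem 4.2 (Upper bound)

*(Coverage.)* Fix a skill $a$ and a state, and put $\gamma=1-\|A_a\|$. Given the skills, the number of departures from this state under skill $a$ has mean $nT_a/k$.

Within one trajectory, consider the departure indicators at the $j$-th and $j'$-th uses of $a$, where $j<j'$. Their covariance is $1/k$ times a diagonal entry of a centered product containing $j'-j$ copies of $A_a$. It is thus at most $\|A_a\|^{j'-j}/k$. Hence the count has variance at most $2nT_a/(k\gamma)$.

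By Chebyshev's inequality, some state has fewer than $N_a$ departures with probability at most
$$\min\Big\{1,\frac{8k^2}{nT_a\gamma}\Big\}\le\frac{\sqrt8\,k}{\sqrt{nT_a\gamma}}.$$
By (1), $\mathbb E\gamma^{-1/2}\le2\sqrt{\Lambda D}$. Coverage for skill $a$ therefore fails with probability at most $6\Lambda k^2/\sqrt{nT_a}$.

Define $\hat A_a$ from the first $N_a$ entries of each table row, whether or not they were used. This agrees with the rule when coverage holds. The pairs $(A_a,\hat A_a)$ are independent. Since centering is an orthogonal projection,
$$\mathbb E\big[|\hat A_a-A_a|^2\mid A_a\big]\le k/N_a\le s_a^2,\qquad s_a:=\sqrt2\,k/\sqrt{nT_a}.$$

*(Distance to the boundary.)* A ball of radius $1/(kD)$ that meets $K$ has its center in $(1+1/D)K$, whose volume is at most $e\operatorname{vol}K$. Integrating (BL) over these centers gives, for nonzero $f$ of degree at most $p$,
$$\Pr(\operatorname{dist}(A,Z_f)\le r)\le16e^2\Lambda kD^2pr\le120\Lambda k^5pr.\tag{3}$$

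*(Replacing one skill at a time.)* Replace $A_a$ by $\hat A_a$ for $a=1,\dots,m$ in turn. At stage $a$, condition on all other pairs. Each of the $\binom k2$ coordinate differences of the final vector is a polynomial $f$ of degree at most $T_a$ in skill $a$.

If $f$ is identically zero, its sign cannot change. Otherwise a change requires $|\hat A_a-A_a|\ge\operatorname{dist}(A_a,Z_f)$. By Markov's inequality and (3), this has probability at most
$$\mathbb E\min\Big\{1,\frac{s_a^2}{\operatorname{dist}(A_a,Z_f)^2}\Big\}\le\int_0^1\frac{120\Lambda k^5T_as_a}{\sqrt t}\,dt=240\Lambda k^5T_as_a.$$
So stage $a$ changes the answer with probability at most $170\Lambda k^8\sqrt{T_a/n}$. Summing over $a$ and adding the coverage failures proves the theorem. ∎

### B.3 Proof of Theorem 4.3 (Lower bound)

Let $\mathcal L_A$ be the law of a table with $np$ draws from each row of $J+A$. For a sufficiently small constant $c_0$, put
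$$h=c_0\min\{1/p,\ 1/\sqrt{np}\},\qquad\epsilon=ph=c_0\min\{1,\sqrt{p/n}\}.$$

**Lemma B.1 (Indistinguishable alternatives).** There are constants $p_0$ and $r>0$ such that, for all $n,p$, some random triple $(A,A',S)$ has the following properties.

(a) $A\sim\nu$, and $S$ has law $\mathcal L_A$ given $A$. The triples $(A,A',S)$ and $(A',A,S)$ have the same law. The kernels $J+A$ and $J+A'$ have the same greedy map.

(b) For all fixed $x,z$, we have $\Pr(\operatorname{sgn}xA^pz\ne\operatorname{sgn}xA'^pz)\le C\epsilon$.

(c) For every invertible $N$ there is a unit $y$ such that, for unit $x$,
$$\Pr\big(g(xA^pN)\ne g(xA'^pN)\big)\ge c\,\epsilon$$
whenever $p\ge p_0$ or $\angle(x,y)\le r$.

*Proof.* (a) Let $A,B\in\mathcal G$ with $|A-B|\le h$. Bounding KL divergence by $\chi^2$ in each row gives $\mathrm{KL}(\mathcal L_A\|\mathcal L_B)\le Cnph^2$. For small $c_0$, Pinsker's inequality bounds the total variation by $1/2$. The normalized pointwise minimum $\mathcal L_{A,B}$ of the two laws is symmetric in $A,B$ and satisfies $\mathcal L_{A,B}\le2\mathcal L_A$.

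Draw $A\sim\nu$ and an independent $E$ uniform in $\{|E|\le1\}$, and put $B=A+hE$. Let $\omega=1/(2\Lambda\phi(A))\le1/2$ if $A,B\in\mathcal G$, and let $\omega=0$ otherwise.

- With probability $\omega$, set $A'=B$ and draw $S$ from $\mathcal L_{A,B}$.
- Otherwise, set $A'=A$ and draw $S$ from $(\mathcal L_A-\omega\mathcal L_{A,B})/(1-\omega)$.

Then $S$ has law $\mathcal L_A$ given $A$. On the first branch, $(A,E)$ has a constant density, independent of $h$, on the set $\{A,A+hE\in\mathcal G,\ |E|\le1\}$. The volume-preserving involution $(A,E)\mapsto(A+hE,-E)$ proves the symmetry. The greedy map is constant on $\mathcal G$.

(b) Fix $E$. On each line parallel to $E$, the polynomial $xA^pz$ is identically zero or has at most $p$ roots. The points at which adding $hE$ changes its sign therefore have length at most $ph$. Integrate over these lines and over $E$.

(c) Write $\Gamma(A)=g(xA^pN)$. It suffices to find an integer $q\le C/\epsilon$ and a set of pairs $(A,E)$ with $|E|\le1$, of volume at least $c$, for which
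$$A,\ A+hE,\ \dots,\ A+qhE\ \text{ lie in }\mathcal G\text{ and }\Gamma\text{ is not constant on them.}\tag{4}$$
Indeed, a union bound over the $q$ steps and translation invariance then show that the pairs with $A,A+hE\in\mathcal G$ and $\Gamma(A)\ne\Gamma(A+hE)$ have volume at least $c/q$.

*Large $p$.* Let $z_1,\dots,z_k$ be the normalized columns of $N$, viewed as a $k\times k$ matrix. They are nonzero because $N$ is invertible on $V$. If $xA^pz_j<0$, then $\Gamma(A)\ne j$, since the coordinates of $xA^pN$ sum to zero.

Choose a unit row $u_1$ whose inner products with $x,z_1,\dots,z_k$ all have modulus at least $c_1=c_1(k)>0$. For small $c_1$, a uniformly random direction has this property with positive probability. Choose a unit $u_2\perp u_1$, and set
$$B=\lambda I+\tfrac{r_0}4\big(u_1^\top u_1+u_2^\top u_2+u_1^\top u_2-u_2^\top u_1\big).$$
This normal operator is at distance $r_0/2$ from $\lambda I$. It has simple eigenvalues $\lambda+\frac{r_0}4(1\pm\mathrm i)$, and any others equal $\lambda$.

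For $A$ within a small distance $\tau$ of $B$, the upper eigenvalue $\zeta(A)$ and its spectral projection $\Pi(A)$ are smooth. Moreover
$$A^p=2\operatorname{Re}(\zeta^p\Pi)+R^p,\qquad R=A-2\operatorname{Re}(\zeta\Pi),$$
with $\|R\|\le\vartheta|\zeta|$ for a constant $\vartheta<1$. All choices of $B$ are orthogonally conjugate, so these estimates are uniform.

The numbers $b_j=x\Pi(B)z_j$ satisfy $|b_j|\ge c_1^2/2$, and
$$|\zeta|^{-p}\,xA^pz_j=2|b_j|\cos(p\arg\zeta+\arg b_j)+O(\tau+\vartheta^p).$$
For small $\tau$ and large $p_0$, this is negative whenever $p\ge p_0$ and the cosine is at most $-1/2$.

The derivative of $\arg\zeta$ in direction $I$ is $\operatorname{Im}(1/\zeta)<0$. Shrink $\tau$ so that, throughout the $\tau$-ball about $B$, its derivative in every direction $E$ within $\tau$ of $I/(2\sqrt d)$ lies in a fixed interval $[-C_2,-c_2]$ with $c_2>0$.

Take such an $E$, take $A$ within $\tau/2$ of $B$, and let $q=\lceil2\pi/(c_2\epsilon)\rceil$. For large $p_0$ we have $qh\le C/p\le\tau/2$, so the points in (4) stay in the ball. Along them, $p\arg\zeta$ decreases by at least $2\pi$, in steps of size at most $C_2\epsilon\le1$. Every $j$ is therefore excluded at some point, which proves (4).

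*Small $p$.* Let $p<p_0$. At $A=\lambda I$, the map $A\mapsto xA^p$ has the surjective derivative $E\mapsto p\lambda^{p-1}xE$. By the local form of a submersion, for $A$ uniform in $\mathcal G$ the direction of $xA^p$ has density at least $c$ on a cap of some radius $2r<\pi/2$ about $x$. Orthogonal invariance and $p<p_0$ make $c$ and $r$ uniform.

Some class $\{y:g(yN)=j\}$ fills at least a fraction $1/k$ of the unit sphere, and it lies in a hemisphere. The fraction of a cap of radius $r$ that it occupies is continuous in the center of the cap. This fraction is at least $1/k$ somewhere and zero somewhere. The sphere is connected because $d\ge2$, so the fraction equals $1/k$ at some center $y$.

If $\angle(x,y)\le r$, it follows that $\{\Gamma=j\}$ and $\{\Gamma\ne j\}$ both have volume at least $c$ in $\mathcal G$. Take $A$ in the first set and $B$ in the second. Put $q=\lceil2r_0/h\rceil$ and $E=(B-A)/(qh)$. For $c_0\le r_0$ we have $2r_0\le qh\le3r_0$. Hence $|E|\le1$, $q\le C/\epsilon$, and these pairs $(A,E)$ have volume at least $c$. They satisfy (4) by convexity of $\mathcal G$. ∎

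We now prove the theorem. Take independent triples $(A_a,A_a',S_a)$ from Lemma B.1 with $p=T_a$, and write
$$X_a=A_a^{T_a},\qquad\epsilon_a=c_0\min\{1,\sqrt{T_a/n}\}.$$
Let $Y^a$ be the answer when only $A_a$ is replaced by $A'_a$, and let $\mathcal E_a=\{Y^a\ne Y\}$.

*(Reduction to two moments.)* Let $\hat Y$ be any rule based on the trajectories, the greedy maps and independent randomness. Swapping $A_a$ and $A_a'$ preserves the joint law. It leaves $\hat Y$ and $\mathcal E_a$ unchanged, and it exchanges $Y$ with $Y^a$. On $\mathcal E_a$, the prediction differs from at least one of these two answers. Hence
$$\Pr(\mathcal E_a)\le2\Pr(\mathcal E_a,\ \hat Y\ne Y).$$
For $H\subseteq[m]$, put $Z=\sum_{a\in H}\mathbf 1_{\mathcal E_a}$. Summing over $H$ and applying Cauchy–Schwarz gives
$$\Pr(\hat Y\ne Y)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}.\tag{5}$$

*(First moment.)* Lemma B.1(b), applied to the coordinate differences, gives $\Pr(\mathcal E_a)\le C\epsilon_a$.

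Let $\ell$ be given by Lemma A.2 for $\varepsilon=r$, and put
$$H^*=\{a:a>\ell\text{ or }T_a\ge p_0\}.$$
For $a\in H^*$, condition on $N=X_{a+1}\cdots X_m$. If $T_a\ge p_0$, Lemma B.1(c) applies to every incoming vector. If $a>\ell$, the preceding $\ell$ blocks bring the incoming vector within angle $r$ of the required $y$ with probability at least $c$. In both cases,
$$\Pr(\mathcal E_a)\ge c\,\epsilon_a\qquad(a\in H^*).\tag{6}$$

*(Second moment.)* We claim that for $a<b<m$,
$$\Pr(\mathcal E_a\cap\mathcal E_b)\le C\epsilon_a\epsilon_b+C\rho^{b-a}(\epsilon_a+\epsilon_b).\tag{7}$$

Let $y,y'$ be the unit directions leaving block $a$ when it uses $A_a$ and $A'_a$ respectively. Let $x,x'$ be the corresponding unit directions entering block $b$. A uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. Lemma B.1(b), applied conditionally on the other blocks, therefore gives
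$$\mathbb E\angle(y,y')\le C\epsilon_a,\qquad\mathbb E\angle(x,x')\le C\epsilon_a.\tag{8}$$

Let $z$ range over the normalized columns $X_{b+1}\cdots X_m(e_j-e_l)^\top$ with $j<l$, and put $\tau=\min_z|xz|$. Condition on every triple except the $b$-th. Lemma B.1(b) bounds the probability of $\mathcal E_b$, and Lemma A.1(iii), applied to $X_b$, bounds that of $\mathcal E_a$. Thus
$$\Pr(\mathcal E_a\cap\mathcal E_b)\le C\,\mathbb E\min\{\epsilon_b,\ |x-x'|/\tau\}.$$

By (8), the event $\angle(x,x')>\pi/2$ contributes at most $C\epsilon_a\epsilon_b$. Outside it, $|x-x'|\le\sqrt2\sin\angle(x,x')$, so the minimum is at most
$$C\epsilon_b^{1-\alpha}\,\tau^{-\alpha}\sin^\alpha\angle(x,x').$$
Given the first $b-1$ triples, Lemma A.1(i) applied to $X_{b+1}$ bounds the expectation of $\tau^{-\alpha}$ by $C$. Lemma A.3, Jensen's inequality and (8) give
$$\mathbb E\sin^\alpha\angle(x,x')\le C\rho^{b-a-1}\,\mathbb E\sin^\alpha\angle(y,y')\le C\rho^{b-a}\epsilon_a^\alpha.$$
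Since $\epsilon_a^\alpha\epsilon_b^{1-\alpha}\le\epsilon_a+\epsilon_b$, this proves (7).

*(Conclusion.)* Set $T_0=\ell p_0$, so that $H^*$ is nonempty when $T\ge T_0$. At most $\ell$ indices lie outside $H^*$, and each satisfies $\epsilon_a\le\sqrt{p_0}\min_b\epsilon_b$. Hence $\sum_{a\in H^*}\epsilon_a\ge c\sum_{a=1}^m\epsilon_a$.

Let $H$ be whichever of $H^*\setminus\{m\}$ and $H^*\cap\{m\}$ has the larger sum $s=\sum_{a\in H}\epsilon_a$. By (6) and (7), $\mathbb EZ\ge cs$ and $\mathbb EZ^2\le C(s+s^2)$. Now (5) yields
$$\Pr(\hat Y\ne Y)\ge\frac{cs}{1+s}\ge c'\min\Big\{1,\sum_{a=1}^m\sqrt{T_a/n}\Big\}.\qquad∎$$

### B.4 Proof of Theorem 4.5 (Performing a task twice)

If $m\le2L$, apply Theorem 4.2. Otherwise write $X_1\cdots X_m=FWG$, where $F$ contains the first $L$ blocks and $G$ contains the last $L$. The answer is $g(v(FWG)^2)$. We show that it usually equals $g(v(FG)^2)$.

Let $y_1^\top y_2$ and $y_3^\top y_4$ be the top singular terms of $F/\|F\|$ and $G/\|G\|$, with each $y_j$ a unit row. Let $z$ range over the columns $(e_j-e_l)^\top/\sqrt2$. The matrices $F,W,G$ are independent. By Lemmas A.1 and A.3, outside probability $C\rho^L\eta^{-8\alpha}+C\eta^\beta$, all of the following hold:

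- $\kappa(F)\le\eta^8$ and $\kappa(G)\le\eta^8$;
- $|vF|\ge\eta\|F\|$ and $|y_4F|\ge\eta\|F\|$;
- $|Gz|\ge\eta\|G\|$ for every $z$;
- $\|FUG\|\ge\eta^2\|F\|\|U\|\|G\|$ for both $U=W$ and $U=I$.

Choose $\eta=\rho^{L/(16\alpha)}$, so that the exceptional probability is at most $Ce^{-cL}$. By enlarging $C$, we may assume that $\eta$ is small.

For either choice of $U$,
$$M_U:=\frac{FUG}{\|F\|\|U\|\|G\|}=t_U\,y_1^\top y_4+O(\eta^8),\qquad t_U=\frac{y_2Uy_3^\top}{\|U\|}.$$
The listed conditions give $|t_U|\ge\eta^2/2$. They also show that $\langle v,y_1\rangle$, $\langle y_4,y_1\rangle$ and $y_4z$ have modulus at least $\eta/2$. Consequently
$$vM_U^2z=t_U^2\,\langle v,y_1\rangle\langle y_4,y_1\rangle\,(y_4z)+O(\eta^8),\tag{9}$$
and the main term has modulus at least $\eta^7/32$. Its sign does not depend on $U$, so the two answers agree.

Estimate $g(v(FG)^2)$ by count-and-multiply, using only the $2L$ outer skills. The coverage bound of Section B.2 holds for these skills in the full trajectories. Its replacement argument applies to the shorter product. Together they give error at most $C\sum\sqrt{T_a/n}$, summed over the outer skills, which proves the first bound. For $w=(1,\dots,m)$, take $L=\lceil C\log(2n)\rceil$. ∎

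**Remark B.2.** Take $\nu=\nu_\Delta$ and $L=\lfloor m/3\rfloor$. By (9) and a union bound over queries, with probability $1-o(1)$ as $m\to\infty$, every query has answer $g(y_4)$ or $g(-y_4)$. The law $\nu_\Delta$ is invariant under relabeling the states, and ties have probability zero. Hence $\Pr(Y=i)\le2/k+o(1)$, and $\Pr(Y=j)\le1/(k-1)$ for $j\ne i$. Thus $R_0(ww)\ge1-2/k-o(1)$. By Theorem 4.1, direct inference needs $e^{\Omega(m)}$ samples to reach any fixed error below $1-2/k$.
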